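\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\para}[1]{\medskip\noindent{\bf #1.}}
\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbf E}
\newcommand{\M}{\mathcal M}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{\bf No Borel Classification of the Discount Functions that Admit Asymptotically Optimal Deterministic Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lattimore and Hutter asked which discount functions admit a weak asymptotically optimal agent in the class of computable environments. We show that for deterministic policies and unrestricted discount functions there is no Borel criterion. The discount functions that admit a weak asymptotically optimal policy form a complete analytic set, so do those that admit a strong one, and no Borel set lies between the two. The proof uses only mixtures of geometric discount functions. It applies to every countable class of stochastic environments that contains the deterministic computable ones. It follows that no Borel rule for building a deterministic policy from a discount function succeeds whenever success is possible. For the computable environments we also obtain an arithmetical discount function under which a strong asymptotically optimal policy exists, but no hyperarithmetical policy is even weakly asymptotically optimal.
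\end{abstract}

\tableofcontents

\section{Introduction}

A general learning agent should eventually act about as well as an agent that was told the true environment. Lattimore and Hutter \cite{LH11} made this precise in two ways. An agent is {\it strongly} asymptotically optimal in a class if, in every environment of the class, the gap between its value and the optimal value tends to zero. It is {\it weakly} asymptotically optimal if the gap tends to zero on average over time.

Whether such agents exist depends on how the future is discounted. For the deterministic computable environments it is shown in \cite{LH11} that a weak asymptotically optimal agent exists under geometric discounting, and that none exists when $\gamma_t=1/(t(t+1))$. Strong asymptotic optimality is ruled out whenever the effective horizon is computable. The authors expected that some incomputable discount functions would permit it. Their fourth open question asks for a complete classification of the discount functions that permit the weak version.

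Later work suggested a simple answer. Lattimore identified sublinear growth of the effective horizon as the dividing line in the computable case, with the agent BayesExp giving the positive half in stochastic environments \cite[Theorems 5.5 and 5.6]{Lat13} (see also the account in \cite[Section 5]{LeH15}). Under an effective form of the same condition, Leike and Hutter made the agent limit computable \cite{LeH15}.

We show that neither the criterion nor the agents can be extended to all discount functions. As in \cite{LH11}, policies are deterministic, although they may be drawn at random before the interaction starts. For the class of deterministic computable environments we prove the following.
\begin{enumerate}
\item No Borel condition on the discount function is both necessary for strong asymptotic optimality and sufficient for weak asymptotic optimality. This excludes every growth condition, series test and arithmetical condition.
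\item Every Borel rule for building an agent from a discount function fails to be weakly asymptotically optimal for some discount function under which even the strong version is achievable.
\item For some arithmetical discount function a strong asymptotically optimal agent exists, but no weak one is hyperarithmetical. In \cite{LH11} such agents are only shown to be incomputable.
\end{enumerate}
The first two statements hold for every larger countable class of stochastic environments. The discount functions we use are mixtures of geometric ones, and so are positive, decreasing and convex. Along the way we confirm that some discount functions do permit strong asymptotic optimality.

The idea is to discount in such a way that an experiment is cheap only if the agent prepared for it during an earlier experiment. The possible chains of preparation form a tree, and the agent can keep exploring at vanishing cost exactly when the tree has an infinite branch. The main difficulty is that only the discount function may depend on the tree. When a branch exists, the agent must succeed in every environment of the class, including those designed to defeat its preparations.

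Reduction from trees is the standard way to prove that a classification is impossible \cite{Kec95}; a well-known example is \cite{FRW11}. Our negative argument begins with the indistinguishable environments of \cite[Theorem 8]{LH11}. Our agent, like BayesExp, combines a Bayes-optimal policy with knowledge-seeking \cite{OLH13}. There are also positive results for stochastic policies, whose value is averaged over their own future coin flips. Thompson sampling is asymptotically optimal in mean \cite{LLOH16}, and Inq is strongly asymptotically optimal when the horizon is bounded \cite{CCH19}. That is a different requirement from the one studied here.

\section{Notation and Definitions}

We follow \cite{LH11}, except that environments may be stochastic. Intervals of times and of indices are intervals of integers, and $\N=\{0,1,2,\dots\}$.

\para{Environments and Optimality}
At time $t\ge1$ the agent takes an action $y_t\in\Y$ and receives a percept $x_t=(o_t,r_t)\in\X$ with reward $r_t\in[0,1]$. The history after $t$ steps is $h_t:=y_1x_1\cdots y_tx_t$.

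\begin{assumption}
$\Y$ is finite and contains $0$ and $1$. $\X$ is countable and contains $(o,0)$ and $(o,1)$ for some observation $o$.
\end{assumption}

A countable class of deterministic environments uses only countably many percepts, so this covers the setting of \cite{LH11}.

\begin{definition}[Environments and Policies]
An {\it environment} $\mu$ assigns a probability distribution on $\X$ to every history and action. A {\it policy} $\pi$ is a function from histories to actions. It is {\it finitary} if it takes action $0$ at all but finitely many histories. We write $\E^\pi_\mu[\,\cdot\mid h]$ for expectation when $\pi$ and $\mu$ interact starting from $h$.
\end{definition}

\begin{definition}[Discount Functions and Values]
A {\it discount function} is a sequence $\gamma_t\ge0$ with $0<\Gamma_t:=\sum_{s\ge t}\gamma_s<\infty$ for all $t$. It is a {\it geometric mixture} if it is a countable sum of positive geometric sequences. Values are
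\[
V^\pi_\mu(h_{t-1}):=\frac1{\Gamma_t}\E^\pi_\mu\Big[\sum_{s\ge t}\gamma_sr_s\Bigm|h_{t-1}\Big],\qquad V^*_\mu:=\sup_\pi V^\pi_\mu .
\]
\end{definition}

Since $\Y$ is finite and $\Gamma_t\to0$, always taking a maximising action in the Bellman equation gives a policy $\pi^*_\mu$ that is optimal from every history.

\begin{definition}[Asymptotic Optimality]
The {\it gap} of $\pi$ in $\mu$ at time $t$ is $g_t:=V^*_\mu(h_{t-1})-V^\pi_\mu(h_{t-1})$, where the history is generated by $\pi$ and $\mu$. The policy is {\it strongly asymptotically optimal} in $(\M,\gamma)$ if $g_t\to0$ almost surely for every $\mu\in\M$. It is {\it weakly asymptotically optimal} if $\frac1n\sum_{t\le n}g_t\to0$ almost surely for every $\mu\in\M$. Let $S(\M)\subseteq W(\M)$ be the sets of discount functions for which a strong, respectively weak, asymptotically optimal policy exists.
\end{definition}

\para{Trees and Definability}
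Discount functions form a Borel subset of $\R^\N$, and policies carry the product topology. A set is {\it analytic} if it is a projection of a Borel set. It is {\it complete analytic} if, in addition, every analytic subset of $\N^\N$ is its preimage under a continuous map. Such a set is not Borel.

An object is {\it arithmetical} if it is computable from a finite iterate of the halting problem. It is {\it hyperarithmetical} if it is computable from an iterate along some computable ordinal. Anything arithmetical in a hyperarithmetical object is hyperarithmetical. We call a class $\M$ arithmetical if $\M$ and $\X$ can be listed so that the rewards and transition probabilities are uniformly arithmetical. Examples are the deterministic computable environments, and the computable stochastic environments over a finite set of percepts with rational rewards.

A {\it tree} is a set of finite strings over $\N$ that is closed under prefixes. A {\it branch} is an infinite string all of whose finite prefixes are in the tree. We use two classical facts.
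\begin{enumerate}
\item[(F1)] The set of trees that have a branch is complete analytic \cite[Theorem 27.1]{Kec95}.
\item[(F2)] Some computable tree has a branch but no hyperarithmetical branch (Kleene; see \cite[Chapter 16]{Rog67}).
\end{enumerate}

\section{Non-Existence of a Borel Classification}

The main theorem has three parts. In it, $\M_0$ is a fixed class of deterministic computable environments with rewards in $\{0,1\}$, given in Definition \ref{def:hard}.

\begin{theorem}\label{thm:main}
Let $\M$ be a countable class of environments containing $\M_0$.
\begin{enumerate}
\item $S(\M)$ and $W(\M)$ are complete analytic. There is no Borel set $B$ with $S(\M)\subseteq B\subseteq W(\M)$, even if the inclusions are only required among geometric mixtures.
\item Let $A$ be a Borel map that takes a discount function $\gamma$ and a seed $z\in[0,1]$ to a policy. Then there is a geometric mixture $\gamma\in S(\M)$ such that, for almost every $z$, the policy $A(\gamma,z)$ is not weakly asymptotically optimal in $(\M_0,\gamma)$.
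\item If $\M$ is arithmetical, then there is an arithmetical geometric mixture $\gamma\in S(\M)$ such that no hyperarithmetical policy is weakly asymptotically optimal in $(\M_0,\gamma)$.
\end{enumerate}
\end{theorem}

Part 1 says that the quantifier over policies in the definition of $W(\M)$ cannot be replaced by any countable combination of numerical tests on $\gamma$. The rule in Part 2 need not be computable. It may use any fixed oracle together with countably many limits, suprema and comparisons. With fixed tie-breaking this includes AIXI and the agent of \cite[Section 4]{LH11}.

All three parts come from one reduction.

\begin{theorem}\label{thm:red}
Let $\M$ be a countable class containing $\M_0$. There is a continuous map $T\mapsto\gamma^T$ from trees to geometric mixtures with the following properties.
\begin{enumerate}
\item If some policy $\pi$ is weakly asymptotically optimal in $(\M_0,\gamma^T)$, then $T$ has a branch.
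\item If $T$ has a branch, then some policy is strongly asymptotically optimal in $(\M,\gamma^T)$.
\end{enumerate}
If $\M$ is arithmetical and $T$ is computable, then $\gamma^T$ is arithmetical and the branch in Part 1 can be taken arithmetical in $\pi$.
\end{theorem}

The map is built in Section \ref{sec:con}, and the two parts are proved in Sections \ref{sec:neg} and \ref{sec:pos}. We also need the following routine fact, proved in the appendix.

\begin{lemma}\label{lem:borel}
For countable $\M$, the set of pairs $(\gamma,\pi)$ such that $\pi$ is weakly asymptotically optimal in $(\M,\gamma)$ is Borel. The same holds for the strong version.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
1. Both sets are analytic by Lemma \ref{lem:borel}. Let $B$ lie between them among geometric mixtures. By Theorem \ref{thm:red}, $\gamma^T\in B$ if and only if $T$ has a branch. By (F1), $B$ is not Borel. Taking $B=S(\M)$ and $B=W(\M)$ gives completeness.

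2. Let $B$ be the set of $\gamma$ such that $A(\gamma,z)$ is weakly asymptotically optimal in $(\M_0,\gamma)$ for a set of seeds of positive measure. The measure of the sections of a Borel set is a Borel function, so $B$ is Borel by Lemma \ref{lem:borel}. Hence $\{T:\gamma^T\in B\}$ is a Borel set of trees, all of which have a branch. By (F1) it omits some tree $T$ that has a branch. Take $\gamma=\gamma^T$.

3. Take $\gamma=\gamma^T$ for the tree of (F2). A hyperarithmetical weak asymptotically optimal policy would give a hyperarithmetical branch.
\end{proof}

\section{Discount Functions from Trees}\label{sec:con}

\para{Blocks and Stages}
Let $b_n:=2^{4^n}$. For $n\ge1$, {\it block} $n$ is the set of times $I_n:=(b_{n-1},b_n]$. Put
\[
\tau_n:=b_{n-1}^2=\sqrt{b_n},\qquad \rho_n(t):=\frac1{\tau_n}\Big(1-\frac1{\tau_n}\Big)^{t-1}\quad(t\ge1).
\]
So $\rho_n$ is a geometric discount function of total mass $1$, and for large $n$ nearly all of its mass is in $I_n$. The {\it label} of $n$ is the finite set $D(n)$ with $n=\sum_{d\in D(n)}2^d$. All its elements are smaller than $n$.

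Our discount functions have the form
\begin{equation}\label{eq:gamma}
\gamma_t:=\sum_{k\ge1}a_k\rho_{n_k}(t),\qquad a_k:=2^{-k^2},
\end{equation}
where $0=n_0<n_1<n_2<\cdots$. {\it Stage} $k$ consists of the blocks $n\in(n_{k-1},n_k]$. While the agent waits for the last block of a stage, it cares about little else. The next lemma makes this precise and is proved in the appendix.

\begin{lemma}\label{lem:stage}
Let $k\ge3$ and $\frac12b_{n_{k-1}}\le t\le b_{n_k-1}$. Then:
\begin{enumerate}
\item $\sum_{s\ge t}\big(\gamma_s-a_k\rho_{n_k}(s)\big)\le2^{-k}a_k$ and $\Gamma_t\ge a_k/2$.
\item If $q\le b_{n_k-1}$ is a power of two, then the times in $I_{n_k}$ in any one residue class modulo $q$ have total discount at least $\Gamma_t/(2q)$.
\end{enumerate}
\end{lemma}

\para{The Mixture Environment}
Fix weights $w_\mu>0$ on $\M$ that sum to $1$. Let $\xi$ be the Bayes mixture and $w_\mu(h)$ the posterior weight of $\mu$. We abbreviate $\E^\pi_\xi$ to $\E^\pi$, and ignore histories whose percepts have $\xi$-probability zero given their actions.

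Let $d_t(\pi,\beta)$ be the total variation distance between the laws of $h_t$ when the policies $\pi$ and $\beta$ interact with $\xi$. It is non-decreasing in $t$, and it does not increase over a period in which the two policies use the same rule. Expectations of a $[0,1]$-valued function of $h_t$ under the two policies differ by at most $d_t(\pi,\beta)$.

\begin{lemma}\label{lem:net}
For all $t$ and $\delta>0$ there is a finite set of histories such that any two policies that agree on it are within $\delta$ in $d_t$. Hence every set of policies contains a finite $\delta$-net for $d_t$, and every policy is within $\delta$ of a finitary one.
\end{lemma}

\begin{proof}
Let $\xi(h)$ be the probability of the percepts of $h$ given its actions. These numbers sum to $|\Y|^t$ over the histories of length $t$. Choose a finite set $F$ of such histories outside which they sum to at most $\delta$. Two policies that agree on all prefixes of members of $F$ give the same probability to each member of $F$, and each gives probability at most $\delta$ to the complement.
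\end{proof}

For a bounded measurable function $f$ of the infinite history, let $U_f(h):=\sup_\pi\E^\pi[f\mid h]$. A policy can be chosen separately after each of the countably many histories of length $t$, so
\begin{equation}\label{eq:dp}
U_f(h)=\sup_\pi\E^\pi[U_f(h_t)\mid h]\qquad\text{for }t\ge|h|.
\end{equation}
In particular $U_f(h_t)$ is a supermartingale under every policy.

We use this to measure how much there is left to learn and how much there is left to lose. Let $\Phi(h):=\sum_\mu w_\mu(h)^2$, and let $\Psi:=U_f$ for $f=\limsup_t\Phi(h_t)$. Let $U_n:=U_f$ for $f=\sum_{s\ge1}\rho_n(s)r_s$, which includes the rewards already received. Define
\[
G(h):=\Psi(h)-\Phi(h),\qquad L_n(h,t):=U_n(h)-\inf_\pi\E^\pi[U_n(h_t)\mid h].
\]
Thus $L_n(h,t)\in[0,1]$ is the most $\rho_n$-value that any behaviour can throw away between $h$ and time $t$. Neither $G$ nor $L_n$ depends on $\gamma$. The next lemma is a quadratic version of the knowledge-seeking argument of \cite{OLH13}, and is proved in the appendix.

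\begin{lemma}\label{lem:know}
\leavevmode
\begin{enumerate}
\item Under every policy, $G(h_t)$ is a $[0,1]$-valued supermartingale.
\item For every policy $\alpha$, time $t$ and $\eps>0$, some policy $\alpha'$ agrees with $\alpha$ for the first $t$ actions and has $\E^{\alpha'}G(h_s)\le\eps$ for all large $s$.
\item Suppose $\E^\pi G(h_t)\to0$. Then for every $\mu\in\M$ and every discount function, $\sup_{\beta}|V^\beta_\mu(h_t)-V^\beta_\xi(h_t)|\to0$ almost surely when $\pi$ interacts with $\mu$.
\end{enumerate}
\end{lemma}

\para{Tickets}
A ticket is a preparation that makes all behaviour nearly free during a suitable later stage. Let $\eps_i:=2^{-i}$.

\begin{definition}[Ticket]\label{def:ticket}
Let $i\ge1$, let $P\subset\N$ be finite and non-empty with maximum $p$, and let $\beta$ be a finitary policy. A triple $(u,v,n)$ with $p<u<v$ {\it fits} $(P,\beta)$ at level $i$ if
\begin{equation}\label{eq:shape}
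D(n)\cap[0,v]=P\cup\{u,v\},\qquad |D(n)|\le2^{i+1}+1,
\end{equation}
and $\E^\beta L_n(h_{b_p},b_v)\le3\eps_i$. A number $u$ is {\it good} if for infinitely many $v$ there is an $n$ such that $(u,v,n)$ fits. The pair $(P,\beta)$ is an {\it $i$-ticket} if infinitely many $u$ are good and $\E^\beta G(h_{b_p})\le3\eps_i$.
\end{definition}

The following lemma is the key step. Its proof lets a policy do as much damage as it can, many times in succession. Value is bounded, so in one of these periods there is almost nothing to damage.

\begin{lemma}[Ticket Lemma]\label{lem:ticket}
For all $\ell\ge0$ and $i\ge1$ there is a finite set of $i$-tickets $(P,\beta)$, each with $\min P>\ell$, such that every policy $\pi$ satisfies $d_{b_\ell}(\pi,\beta)\le2\eps_i$ for at least one of them.
\end{lemma}

\begin{proof}
Write $\eps:=\eps_i$ and $m:=2^i$. By Lemma \ref{lem:net} it suffices to find, for each policy $\alpha$, one $i$-ticket with $\min P>\ell$ and $d_{b_\ell}(\alpha,\beta)\le\eps$.

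By Lemma \ref{lem:know} there are $p_0>\ell$ and a policy $\alpha'$ that agrees with $\alpha$ for the first $b_\ell$ actions and has $\E^{\alpha'}G(h_{b_{p_0}})\le\eps$. Let $\Pi$ be the set of policies that agree with $\alpha'$ for the first $b_{p_0}$ actions. Every $\beta\in\Pi$ has $\E^\beta G(h_{b_p})\le\eps$ for all $p\ge p_0$.

We claim that there are $\beta\in\Pi$ and a finite set $P$, with $\min P=p_0$ and maximum $p$, that have the following property. For infinitely many $u$ there are infinitely many $v$ for which some $n$ satisfies (\ref{eq:shape}) and $\E^\beta L_n(h_{b_p},b_v)\le2\eps$. Given the claim, replace $\beta$ by a finitary policy within $\eps$ of it in $d_{b_p}$. This gives the required ticket.

Suppose the claim is false. Then for every such $P$ and $\beta$, for all large $u$, and for all $v$ that are large depending on $u$,
\begin{equation}\label{eq:bad}
\E^\beta L_n(h_{b_p},b_v)>2\eps\quad\text{for every $n$ satisfying (\ref{eq:shape}).}
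\end{equation}
We choose $p_0<p_1<\dots<p_{2m}$ two at a time, writing $t_j:=b_{p_{2j}}$. Given $P=\{p_0,\dots,p_{2j}\}$, take a finite $\eps/2$-net in $\Pi$ for $d_{t_j}$. Choose $p_{2j+1}=u$ and then $p_{2j+2}=v$ so large that (\ref{eq:bad}) holds for every member of the net.

Let $n$ be the number with label $\{p_0,\dots,p_{2m}\}$. It satisfies (\ref{eq:shape}) at each of the $m$ steps. Therefore
\begin{equation}\label{eq:all}
\E^\beta L_n(h_{t_j},t_{j+1})>\tfrac32\eps\qquad\text{for all $j<m$ and all $\beta\in\Pi$.}
\end{equation}
Now let $\beta\in\Pi$ act as follows. For each $j<m$ and each history $h$ of length $t_j$, it follows until time $t_{j+1}$ a policy that attains the infimum in $L_n(h,t_{j+1})$ to within $\eps/2$. By (\ref{eq:all}),
\[
\E^\beta U_n(h_{t_j})-\E^\beta U_n(h_{t_{j+1}})>\eps\qquad\text{for all }j<m.
\]
The total decrease exceeds $m\eps=1$, which is impossible because $U_n\in[0,1]$.
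\end{proof}

Tickets are finite objects, so we may code them by natural numbers. Let $\Theta(\ell,i)$ be the set with least code that satisfies Lemma \ref{lem:ticket}, and fix one $1$-ticket $\theta_0$.

\para{The Construction}
Given a tree $T$, first add to it all strings of length at most $1$. This does not change its branches. A {\it request} is a triple $(\sigma,\theta,j)$, where $\sigma\in T$ is non-empty, $\theta$ is a $|\sigma|$-ticket and $j\in\N$.

\begin{definition}[The Discount Function $\gamma^T$]\label{def:con}
Begin by issuing the requests $(\sigma,\theta_0,0)$ for all $\sigma$ of length $1$. For $k=2,4,6,\dots$ take the request $(\sigma,(P,\beta),j)$ with least code that has been issued and not yet served. Put $i:=|\sigma|$ and serve it as follows, always making the least available choice.
\begin{enumerate}
\item Choose $u_k>n_{k-2}$ that is good for the $i$-ticket $(P,\beta)$. Let $n_{k-1}$ be the number with label $\{n_{k-2},u_k\}$.
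\item Let $\Theta_k:=\Theta(n_{k-1},i+1)$. Choose $v_k$ and $n_k$ such that $(u_k,v_k,n_k)$ fits $(P,\beta)$ at level $i$, and $v_k>\max P'$ for all $(P',\beta')\in\Theta_k$.
\item Issue the requests $(\sigma',\theta,k)$ for all $\theta\in\Theta_k$ and all $\sigma'\in T$ that extend $\sigma$ by one symbol.
\end{enumerate}
We say that stage $k$ {\it serves} the request, and has {\it level} $i$ and {\it parent} $j$. Define $\gamma^T$ by (\ref{eq:gamma}).
\end{definition}

There is always an unserved request. Each issued request is eventually served, since only finitely many have a smaller code. By construction
\begin{equation}\label{eq:order}
n_{k-2}<u_k<n_{k-1}<v_k<n_k,\qquad\text{and}\qquad P\subseteq(n_{j-1},v_j)\ \text{ if }j>0.
\end{equation}
So the label of $n_k$ starts with some blocks of the parent stage, and continues with one block of stage $k-1$. The appendix contains the proof of the last lemma of this section.

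\begin{lemma}\label{lem:eff}
The map $T\mapsto\gamma^T$ is continuous. If $\M$ is arithmetical and $T$ is computable, then $\gamma^T$, the sequence $(n_k)$ and the sequence of requests served are arithmetical.
\end{lemma}

\section{Non-Existence of Weak Asymptotically Optimal Policies}\label{sec:neg}

We now show that an agent cannot succeed unless $T$ has a branch. The agent {\it marks} block $n$ if it takes action $1$ at the first time in $I_n$. If $D(n)=\{d_1<\dots<d_N\}$, then the {\it cells} of $n$ are the intervals of blocks
\[
(d_1,d_2],\ \dots,\ (d_{N-1},d_N],\ (d_N,n].
\]

\begin{definition}[The Class $\M_0$]\label{def:hard}
Let $c_n$ be the number of cells of $n$ that contain a marked block. At time $t\in I_n$ the environment $\mu_\infty$ gives reward $1$ if $2^{c_n+1}$ divides $t$, and reward $0$ otherwise. It gives reward $0$ at times $t\le b_0$. For $j\in\N$, the environment $\mu_j$ agrees with $\mu_\infty$ until the agent marks a block $n>j$, and gives reward $1$ from that moment on. The observation is always $o$. Let $\M_0:=\{\mu_\infty,\mu_0,\mu_1,\dots\}$.
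\end{definition}

The number $c_n$ is known once the first action of $I_n$ has been taken, so these environments are deterministic and computable. They do not depend on $T$ or $\M$. In $\mu_\infty$ a mark never increases a reward, and each newly marked cell of $n$ halves the reward rate in block $n$. Marking a new cell is therefore cheap only when many cells are marked already.

\begin{proof}[Proof of Theorem \ref{thm:red}, Part 1]
Let $\pi$ be weakly asymptotically optimal in $(\M_0,\gamma^T)$. Gaps are non-negative, so in each environment of $\M_0$ and for each $\delta>0$,
\begin{equation}\label{eq:window}
\text{only finitely many $b$ satisfy $g_t\ge\delta$ for all $t\in(b/2,b]$.}
\end{equation}
Consider the play-out of $\pi$ in $\mu_\infty$. Call a stage {\it marked} if it contains a marked block.

{\it Step 1: infinitely many stages are marked.} Otherwise, for some $j$ no block $n>j$ is marked, and the play-out in $\mu_j$ is the same. Let $k\ge3$ satisfy $n_k>j$, put $b:=b_{n_k-1}$, and let $t\in(b/2,b]$. Consider the policy that copies $\pi$ until time $b$ and then marks block $n_k$. In $\mu_j$ it earns at least as much as $\pi$ at every time. It also earns $1$ at the odd times of $I_{n_k}$, where $\pi$ earns $0$. By Lemma \ref{lem:stage} the gap at $t$ is at least $1/4$. This contradicts (\ref{eq:window}).

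{\it Step 2: the price of a mark.} Let $k\ge3$ be a marked stage with first marked block $\ell$. Call a cell of $n_k$ {\it spent} if it contains a marked block from a stage before $k$. Call $k$ {\it fresh} if $\ell$ lies in a cell of $n_k$ that is not spent. We claim that for every $c$, only finitely many fresh stages have exactly $c$ spent cells.

Let $k$ be such a stage, put $b:=b_{\ell-1}$, and let $t\in(b/2,b]$. Since $b_{\ell-2}+1\le b/2$, the history $h_{t-1}$ contains exactly the marks of the stages before $k$. Consider the policy that always plays $0$ from $h_{t-1}$. In $\mu_\infty$ it earns at least as much as $\pi$ at every time. In $I_{n_k}$ it is paid at every multiple of $2^{c+1}$, while $\pi$ is paid at most at the multiples of $2^{c+2}$. Since $n_{k-1}\le\ell-1\le n_k-1$, Lemma \ref{lem:stage} applies with $q=2^{c+2}$ once $k$ is large. It gives $g_t\ge2^{-c-3}$, and the claim follows from (\ref{eq:window}).

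{\it Step 3: odd stages.} If $k$ is odd, then $\min D(n_k)=n_{k-1}$, so the cells of $n_k$ partition stage $k$. A marked odd stage $k\ge3$ is thus fresh and has no spent cells. By Step 2, only finitely many odd stages are marked.

{\it Step 4: even stages.} Let $k$ be a marked even stage with level $i$, ticket $(P,\beta)$ and parent $j$. Discarding finitely many $k$, we may assume that $k\ge4$ and that stage $k-1$ is not marked. By (\ref{eq:order}), no block in $(u_k,n_{k-1}]$ is marked. Since $u_k\in D(n_k)$, the cells above $u_k$ cover stage $k$, and none of them is spent. Hence $k$ is fresh.

The number $n_k$ has at most $2^{i+1}+1$ cells. By Step 2, each level therefore has only finitely many marked stages.

Suppose that $j>0$ and that stage $j$ is not marked. By (\ref{eq:order}), the cells between consecutive members of $P$ lie in stage $j$. So only the cell $(\max P,u_k]$ can be spent. By Step 2, this happens for only finitely many $k$. The stages with $j=0$ have level $1$, so finitely many of them are marked. Thus all but finitely many marked stages are even and have a marked parent.

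{\it Step 5: the branch.} Join each marked even stage to its parent whenever the parent is marked. This gives an infinite forest with finitely many roots. The children of a stage of level $i$ have level $i+1$, so each stage has finitely many children. By K\"onig's lemma the forest has an infinite path. The strings served along it belong to $T$, and each extends the previous one by one symbol. Their union is a branch.

Such a path is obtained by always taking the least root or child that has infinitely many descendants. The marks are computable from $\pi$. So if $\M$ is arithmetical and $T$ is computable, the branch is arithmetical in $\pi$ by Lemma \ref{lem:eff}.
\end{proof}

\section{Existence of Strong Asymptotically Optimal Policies}\label{sec:pos}

Now let $\omega$ be a branch of $T$, and let $\omega_{1:i}$ be its prefix of length $i$. The agent follows the Bayes-optimal policy $\pi^*_\xi$ for $\gamma^T$, except during a sequence of excursions. Each excursion is made cheap by the ticket from the previous one, and is used to obtain the next ticket.

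\begin{definition}[Strong Asymptotically Optimal Policy]\label{def:policy}
We define a policy $\pi$ and even stages $k_1<k_2<\cdots$ by recursion. Let $k_1$ be the stage that serves $(\omega_{1:1},\theta_0,0)$.

Suppose that $k=k_i$ serves a request for $\omega_{1:i}$, and put $t:=b_{n_{k-1}}$. At all times up to $t$ that are not in an earlier excursion, $\pi$ follows $\pi^*_\xi$. This fixes the law of $h_t$. Choose $(P',\beta')\in\Theta_k$ with $d_t(\pi,\beta')\le2\eps_{i+1}$. During the {\it excursion}
\[
J_i:=(t,\,b_{\max P'}]
\]
the policy $\pi$ follows $\beta'$. Let $k_{i+1}$ be the stage that serves $(\omega_{1:i+1},(P',\beta'),k)$.
\end{definition}

Since $\max P'<v_{k_i}<n_{k_i}$ and $k_{i+1}>k_i$, each excursion ends before the next begins.

\begin{proof}[Proof of Theorem \ref{thm:red}, Part 2]
We first prove that the gap of $\pi$ in $\xi$ tends to zero, and then pass to the true environment.

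Fix $i\ge2$. Let $k:=k_i$ and $n:=n_k$. Let $(P,\beta)$ be the ticket served at stage $k$, and let $p:=\max P$. At the start of $J_{i-1}$ the policies $\pi$ and $\beta$ are within $2\eps_i$, and they use the same rule from then until time $b_p$. So $d_{b_p}(\pi,\beta)\le2\eps_i$. Put $t:=b_{n_{k-1}}$ and $t':=b_{v_k}$. By Definition \ref{def:ticket},
\begin{equation}\label{eq:five}
\E^\pi G(h_{b_p})\le5\eps_i,\qquad \E^\pi L_n(h_{b_p},t')\le5\eps_i.
\end{equation}
We have $b_p\le t$ and $J_i\subseteq(t,t']$. Since $U_n(h_s)$ is a supermartingale,
\begin{equation}\label{eq:comp}
\E^\pi[U_n(h_t)-U_n(h_{t'})]\le\E^\pi[U_n(h_{b_p})-U_n(h_{t'})]\le\E^\pi L_n(h_{b_p},t')\le5\eps_i.
\end{equation}

Let $U:=U_f$ for $f=\sum_{s\ge1}\gamma_sr_s$, where $\gamma=\gamma^T$. The terms $\gamma_s-a_k\rho_n(s)$ are non-negative. By Lemma \ref{lem:stage}, every history $h$ of length at least $t$ satisfies
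\[
0\le U(h)-a_kU_n(h)-\sum_{s\le t}\big(\gamma_s-a_k\rho_n(s)\big)r_s\le2^{-k}a_k.
\]
The sum is the same for $h_t$ and $h_{t'}$. Together with (\ref{eq:comp}) and $k\ge i$, this gives
\begin{equation}\label{eq:loss}
\E^\pi[U(h_t)-U(h_{t'})]\le6a_k\eps_i.
\end{equation}

Let $\Delta_s:=U(h_{s-1})-\E^\pi[U(h_s)\mid h_{s-1}]\ge0$ be the value lost by the action at time $s$. It is zero outside the excursions. For $s\in J_i$ we have $\Gamma_s\ge a_k/2$ by Lemma \ref{lem:stage}. So (\ref{eq:loss}) gives $\sum_{s\in J_i}\E^\pi\Delta_s/\Gamma_s\le12\eps_i$. The first excursion is finite, and therefore
\begin{equation}\label{eq:sum}
\E^\pi\sum_{s\ge1}\frac{\Delta_s}{\Gamma_s}<\infty.
\end{equation}

From here on $t$ is an arbitrary time. Since $|U(h_s)-f|\le\Gamma_{s+1}\to0$, the losses telescope:
\[
V^*_\xi(h_{t-1})-V^\pi_\xi(h_{t-1})
=\frac1{\Gamma_t}\E^\pi\Big[\sum_{s\ge t}\Delta_s\Bigm|h_{t-1}\Big]
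\le\E^\pi\Big[\sum_{s\ge t}\frac{\Delta_s}{\Gamma_s}\Bigm|h_{t-1}\Big].
\]
The right-hand side is a non-negative supermartingale, and its mean tends to zero by (\ref{eq:sum}). So it tends to zero almost surely under $\xi$. The same holds under each $\mu\in\M$, because $\xi\ge w_\mu\mu$.

Finally, $\E^\pi G(h_t)$ is non-increasing, so it tends to zero by (\ref{eq:five}). By Part 3 of Lemma \ref{lem:know}, both $V^*_\mu-V^*_\xi$ and $V^\pi_\mu-V^\pi_\xi$ tend to zero almost surely under $\mu$. Hence the gap of $\pi$ in $\mu$ tends to zero almost surely.
\end{proof}

\section{Discussion}

\para{Summary}
With the class of environments fixed, deciding whether a discount function admits an asymptotically optimal deterministic policy is exactly as hard as deciding whether a tree has a branch. It stays that hard under the promise that either a strong asymptotically optimal policy exists or not even a weak one does. So the classification asked for in \cite{LH11} cannot be Borel unless the discount functions are restricted. Monotonicity and convexity are not sufficient restrictions.

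\para{Relation to AIXI}
Hutter proved that if any policy is self-optimising in a class, then so is the Bayes-optimal policy \cite[Theorem 7]{Hut02}. For that notion, one explicit agent succeeds whenever success is possible. AIXI lacks this property for asymptotic optimality \cite{Ors10}, and one might hope to restore it by adding exploration. Part 2 of Theorem \ref{thm:main} shows that no Borel modification producing deterministic policies does so for all discount functions.

\para{Consequences}
In $\mu_\infty$ a successful agent makes exploration cheap by giving up rewards in a stage that it does not yet care about. By the time it does care, the loss is sunk and no longer counts towards the gap. It is known that asymptotic optimality forgives an agent for entering a trap \cite{LH11}. For our discount functions it requires an infinite sequence of such sacrifices, planned along a branch of $T$.

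\para{Assumptions/Limitations}
The functions $\gamma^T$ are artificial. They are very far-sighted, and their construction uses an oracle that depends on $\M$. Our results say nothing about the classification of computable discount functions. They also do not cover stochastic policies whose value is averaged over future randomisation.

\para{Open Questions}
\begin{enumerate}
\item What is the lowest level of the arithmetical hierarchy at which Part 3 of Theorem \ref{thm:main} holds? Can the discount function be limit computable?
\item Does Part 1 remain true among discount functions with $\Gamma_{2t}/\Gamma_t\to1$?
\end{enumerate}

\appendix
\section{Technical Proofs}

The proof of Lemma \ref{lem:net} works for any environment and any starting history. So expectations of bounded functions of $h_t$ are continuous in the policy, and so are values, which are uniform limits of these. The finitary policies are countable and dense. Suprema and infima of such quantities may therefore be taken over finitary policies.

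\begin{proof}[Proof of Lemma \ref{lem:borel}]
For fixed $\mu$ and $h$, the value $V^\pi_\mu(h)$ is a Borel function of $(\gamma,\pi)$, and $V^*_\mu(h)$ is a countable supremum of Borel functions. Let $Z_t$ be either the gap or its running average. It tends to zero almost surely if and only if, for every rational $\delta>0$,
\[
\lim_{m\to\infty}\ \lim_{m'\to\infty}\ \Pr\Big(\max_{m\le t\le m'}Z_t>\delta\Big)=0.
\]
Each probability is a countable sum, over histories of length $m'$, of Borel functions of $(\gamma,\pi)$. So the condition is Borel. Now intersect over $\mu\in\M$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:stage}]
The components $j>k$ of (\ref{eq:gamma}) have total mass at most $2a_{k+1}=4^{-k}a_k$. For the earlier ones put $\tau:=\tau_{n_{k-1}}$, so that $t-1\ge\tau^2/4$. For $k\ge3$ we have $\tau\ge\tau_{k-1}\ge4(k^2+2k)$. Since $\sum_ja_j\le1$, the mass of the earlier components from time $t$ on is at most
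\[
(1-1/\tau)^{t-1}\le e^{-\tau/4}\le4^{-k}a_k.
\]
This proves the first inequality, and shows that $\Gamma_t\le\frac98a_k$.

Let $n:=n_k\ge3$. The $\rho_n$-mass outside $I_n$ is at most $1/b_{n-1}+e^{-\tau_n}\le0.01$. Since $t$ precedes $I_n$, we get $\Gamma_t\ge0.99a_k$.

For Part 2, $q$ divides the length of $I_n$, so $I_n$ splits into runs of $q$ consecutive times. Within a run, the ratio of any two values of $\rho_n$ is at least $1-q/\tau_n\ge0.99$. So each residue class has total discount at least $0.99^2a_k/q\ge\Gamma_t/(2q)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:know}]
1. Under $\xi$ and any policy, each $w_\mu(h_t)$ is a martingale. So $\Phi(h_t)$ is a $[0,1]$-valued submartingale, and converges almost surely and in mean to a limit $\Phi_\infty$. Hence $\Phi\le\Psi\le1$. By (\ref{eq:dp}), $\Psi(h_t)$ is a supermartingale, and therefore so is $G(h_t)$.

2. After each history of length $t$, let $\alpha'$ attain the supremum defining $\Psi$ to within $\eps/2$. Then $\E^{\alpha'}\Phi_\infty\ge\E^{\alpha'}\Psi(h_t)-\eps/2$. For $s\ge t$,
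\[
\E^{\alpha'}G(h_s)\le\E^{\alpha'}\Psi(h_t)-\E^{\alpha'}\Phi(h_s),
\]
and the right-hand side is at most $\eps$ for large $s$.

3. Let $w_\mu(h)>0$ and $s>|h|$. For any policy $\beta$, Bayes' rule gives $w_\mu(h)\E^\beta_\mu[r_s\mid h]=\E^\beta[w_\mu(h_s)r_s\mid h]$. Therefore
\begin{align*}
w_\mu(h)\,\big|\E^\beta_\mu[r_s\mid h]-\E^\beta[r_s\mid h]\big|
&\le\E^\beta\big[\,|w_\mu(h_s)-w_\mu(h)|\bigm|h\big]\\
&\le\big(\E^\beta[\Phi(h_s)\mid h]-\Phi(h)\big)^{1/2}\le G(h)^{1/2}.
\end{align*}
The second inequality holds because the expression under the root is the sum of the conditional variances of all the posterior weights. Averaging over $s$ with the discount weights gives
\[
|V^\beta_\mu(h)-V^\beta_\xi(h)|\le G(h)^{1/2}/w_\mu(h).
\]
By Part 1 and the hypothesis, $G(h_t)\to0$ almost surely under $\xi$, and hence under $\mu$. As in \cite{Hut02}, $1/w_\mu(h_t)$ is a non-negative supermartingale under $\mu$, so it is almost surely bounded.
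\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:eff}]
Definition \ref{def:con} is an algorithm with oracles for $T$, for the function $\Theta$, and for the relations ``fits'' and ``good''. Only the first oracle depends on $T$. Each $n_k$ is found after finitely many queries, and $n_1,\dots,n_k$ determine every $\gamma^T_t$ to within $2a_{k+1}$. This proves continuity.

Let $\M$ be arithmetical and give its $j$th member weight $2^{-j}$. Then $\xi$ and the posterior weights are arithmetical. The functions $\Psi$ and $U_n$ are suprema, over finitary policies and finite horizons, of countable sums of arithmetical terms. The infimum in $L_n$ may also be taken over finitary policies. So $G$, $L_n$ and $d_t$ are uniformly arithmetical, and so are the notions in Definition \ref{def:ticket}. The covering property in Lemma \ref{lem:ticket} is a closed condition on $\pi$, so it need only be checked for finitary $\pi$. Hence $\Theta$ is arithmetical. For computable $T$ all the oracles are thus arithmetical, and so is the output of the algorithm.
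\end{proof}

\section{Table of Notation}

\begin{tabular}{|l|p{10cm}|}
\hline
{\bf Symbol} & {\bf Description}\\
$h_t$, $g_t$ & History after $t$ steps, and the gap at time $t$\\
$S(\M)$, $W(\M)$ & Discount functions that admit a strong or a weak asymptotically optimal policy\\
$b_n$, $I_n$ & Last time of block $n$, and the block itself\\
$\rho_n$ & Geometric discount function concentrated on $I_n$\\
$D(n)$ & Label of $n$: the positions of its binary ones\\
$n_k$, $a_k$ & Last block and weight of stage $k$\\
$\xi$, $w_\mu(h)$ & Bayes mixture and posterior weights\\
$d_t$ & Total variation distance between laws of $h_t$\\
$G(h)$ & Amount left to learn after $h$\\
$U_n(h)$ & Optimal total $\rho_n$-return through $h$\\
$L_n(h,t)$ & Largest expected loss of $U_n$ between $h$ and time $t$\\
$\eps_i$ & Tolerance $2^{-i}$ at level $i$\\
$\Theta(\ell,i)$ & Finite set of $i$-tickets that start after block $\ell$\\
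$J_i$ & The $i$th excursion\\
\hline
\end{tabular}

\end{document}
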